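\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\supp}{supp}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathbf H}
\newcommand{\E}{\mathcal E}
\newcommand{\e}{\varepsilon}

\title{The Rate of Low Density Stabilizer Codes near the No-Cloning Threshold of the Quantum Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity $1-2p$ of the quantum erasure channel vanishes at $p=1/2$. We ask how fast the rate of stabilizer codes has to vanish at this point when the weight of their generators is kept fixed. We prove that for every $\theta<1$ there is a single weight $m$ such that, for all $p<1/2$ close enough to $1/2$, CSS codes with row and column weights at most $m$ achieve the rate $\theta(1-2p)$ with vanishing error probability. The upper bound of Delfosse and Z\'emor therefore has the right order at $1/2$ for every large $m$.

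Surface codes behave differently. Whatever the genus and the size of the faces, their achievable rates satisfy $R\leq 9(1-2p)^2$ and $R\leq(1-2p)/(1+2p)$ for $0<p<1/2$. They can achieve a rate of order $(1-2p)^{3.32}$, and we leave their exact exponent open.
\end{abstract}

\section{Introduction}

Low density stabilizer codes, or quantum LDPC codes, are defined by generators of bounded weight. Over the quantum erasure channel, whose capacity is $1-2p$ \cite{BDS97}, this constraint has a cost. Let $R_m(p)$ be the supremum of the rates achievable at erasure probability $p$ with generators of weight at most $m$. Delfosse and Z\'emor \cite{DZ12} proved that
\begin{equation}\label{eq:DZ}
R_m(p)\leq(1-2p)\,\frac{1-(1-p)^{m-1}}{1-(1-2p)(1-p)^{m-1}},
\end{equation}
and they refined this bound for a class of regular surface codes. The constraint has no cost in terms of threshold: the toric code has weight $4$ and tolerates every $p<1/2$ \cite{SBD09}. Its rate, however, is zero.

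In this paper we study the region between these two facts. The bounds of \cite{DZ12} all vanish linearly at $p=1/2$. \emph{Can codes of a fixed weight really keep a constant fraction of the capacity as $p$ tends to $1/2$? Can surface codes?}

Capacity was approached with polylogarithmic weights, for a range of $p$, by Lloyd, Shor and Thompson \cite{LST17}. It was recently approached with bounded weights by Mittal, Srivastava, Tulsiani and Wootters \cite{MSTW26} and by Pfister, Sprumont and Z\'emor \cite{PSZ26}. In these last two results the weight is allowed to depend on the additive gap to capacity. They do not settle our question, because any fixed additive gap exceeds the whole capacity when $p$ is close to $1/2$.

We shall show that the answer to the first question is yes. For every $\theta<1$, one weight $m$ gives $R_m(p)\geq\theta(1-2p)$ on a whole interval $[p_0,1/2)$. The construction rests on a sparse random code whose erasure transition is discontinuous and is placed exactly at $1/2$ by a symmetry.

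The answer to the second question is no. For every family of surface codes with vanishing error probability at $p<1/2$, we prove
$$
R\leq 9(1-2p)^2\qquad\text{and}\qquad R\leq\frac{1-2p}{1+2p}.
$$
The tilings need not be regular, and their degrees need not be bounded. The second inequality says that surface codes use at least twice as many redundant qubits per encoded qubit as the capacity requires. The earlier bounds that we know of are either linear in $1-2p$ \cite{DZ12,WP20}, specific to regular hyperbolic tilings \cite{DZ14}, or concerned with the minimum distance \cite{De13}.

\bigskip
Section~\ref{sec:background} fixes notation. Section~\ref{sec:ldpc} contains the construction and its main result, Theorem~\ref{theo:ldpc}. In Section~\ref{sec:quadratic} we use percolation theory to derive the quadratic bound, Theorem~\ref{theo:quadratic}. Section~\ref{sec:threshold} gives the second bound, Theorem~\ref{theo:twice}, and compares both bounds with constructions of surface codes. A lemma on classical cycle codes is proved in the appendix.

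\section{Background}\label{sec:background}

\subsection{CSS codes and erasures}

A CSS code of length $n$ is given by two binary matrices $\HH_X,\HH_Z$ whose row spaces $S_X,S_Z$ are orthogonal. We write $C_X=\Ker\HH_X=S_X^\perp$ and $C_Z=\Ker\HH_Z=S_Z^\perp$. The code encodes $k=n-\rank\HH_X-\rank\HH_Z$ qubits and has rate $k/n$. The vectors of $C_X\setminus S_Z$ and $C_Z\setminus S_X$ are called \emph{problematic}, and their smallest weight is the minimum distance. An erasure is a set of positions. It is \emph{correctable} if it contains the support of no problematic vector.

For a linear code $K$ and a set of positions $A$, let $K(A)$ be the space of words of $K$ supported in $A$. The support of a space is the union of the supports of its words. A \emph{$t$-random} set contains each position independently with probability $t$, and $\Prob_t,\Esp_t$ refer to this distribution. We shall use the Margulis--Russo formula
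\begin{equation}\label{eq:russo}
\frac{d}{dt}\Esp_t f(A)=\sum_e\Esp_t\big[f(A\cup e)-f(A\setminus e)\big].
\end{equation}

\subsection{The number of erased logical operators}

Set
$$
h_X(A)=\dim C_X(A)-\dim S_Z(A),\qquad h_Z(A)=\dim C_Z(A)-\dim S_X(A).
$$
These numbers lie in $[0,k]$, and both vanish when $A$ is correctable. As in \cite{DZ12}, the rank theorem gives $h_X(A)=|A|-\rank\HH_{X,A}-\rank\HH_Z+\rank\HH_{Z,\bar A}$, where a subscript selects columns. Adding the same formula for $h_Z(\bar A)$ gives $h_X(A)+h_Z(\bar A)=k$. Writing $h_X(t)=\Esp_t h_X(A)$ and $h_Z(t)=\Esp_t h_Z(A)$, we get
\begin{equation}\label{eq:duality}
h_X(t)+h_Z(1-t)=k.
\end{equation}

\begin{defi}
A family of codes with $n\to\infty$ is \emph{reliable} at $p$ if a $p$-random erasure is correctable with probability tending to $1$. A family of CSS codes is \emph{weakly reliable} at $p$ if $h_X(p)+h_Z(p)=o(n)$.
\end{defi}

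A rate $R$ is achievable if some reliable family has rates at least $R$. A reliable family of CSS codes is weakly reliable, and our upper bounds only use the weak property. Adding a position increases $h_X(A)$ by $0$ or $1$, so $0\leq h_X'(t)\leq n$. By \eqref{eq:duality}, a weakly reliable family of rates at least $R$ therefore satisfies $R\leq1-2p$ when $p<1/2$.

\subsection{Graphs and surface codes}

Call a binary matrix \emph{graphic} if its columns have weight at most $2$. The surface code of a tiling has one row of $\HH_X$ per vertex and one row of $\HH_Z$ per face, so both of its matrices are graphic. Our upper bounds use no other property of surfaces.

A graphic matrix $\HH_X$ defines a graph with $n$ edges, whose vertices are the rows and one extra vertex. A column of weight $2$ joins its two rows, a column of weight $1$ joins its row to the extra vertex, and a zero column is a loop. The code $C_X$ is the cycle space of this graph. Erased edges are called \emph{open}, and the connected components of the open subgraph are called \emph{clusters}.

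\section{Achievable rates of codes of fixed weight}\label{sec:ldpc}

\begin{theo}\label{theo:ldpc}
For every $\theta<1$ there exist an integer $m$ and $p_0<1/2$ with the following property. For every $p\in[p_0,1/2)$ there is a family of CSS codes, reliable at $p$, with rates at least $\theta(1-2p)$ and with all row and column weights at most $m$.
\end{theo}

{\bf Method:} We build a classical code $K$ of rate $1/2$ such that $K$ and $K^\perp$ both have sparse generators. At every erasure probability below $1/2$, the words covered by the erasure involve only a small fraction of the positions. We then attach an outer quantum code to a fraction close to $1-2p$ of the positions, and it corrects what remains.

This division of labour is that of Raptor codes \cite{Sh06}, and the attachment is a tensor contraction as in \cite{CL22}. Random inner codes of bounded size are also used in \cite{MSTW26}. A discontinuity at a symmetric point was found for sparse random square matrices in \cite{CCKLR22}.

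We use two known results.
\begin{itemize}
\item \emph{Expanders} \cite{Bo88}. There is $c_0\in(0,1)$ such that, for every large even $\nu$, some simple cubic graph on $\nu$ vertices has at least $3c_0\min(|S|,\nu-|S|)$ edges leaving every vertex set $S$.
\item \emph{Good quantum LDPC codes} \cite{PK22}. For every $\rho<1$ there are $w$, $\delta_0>0$ and CSS codes of lengths $\ell\to\infty$ with rate at least $\rho$, minimum distance at least $\delta_0\ell$, and row and column weights at most $w$.
\end{itemize}

\subsection{A sparse code with a discontinuous transition at $1/2$}

Let $b$ be a multiple of $3$. Replace every edge of the above cubic graph by $b/3$ parallel edges. In the resulting $b$-regular graph, the set $\partial S$ of edges leaving $S$ satisfies
\begin{equation}\label{eq:expansion}
|\partial S|\geq c_0b\min(|S|,\nu-|S|).
\end{equation}
Our positions are the $N=\nu b$ half-edges. The $b$ half-edges at a vertex form a \emph{block}. Let $K_0\subset\F_2^N$ be the self-dual code of the words that agree on the two halves of every edge. Let $O$ be a block diagonal matrix whose blocks $O_v$ are independent and uniform in $GL_b(\F_2)$, and set
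$$
K=OK_0,\qquad\text{so that}\qquad K^\perp=(O^{-1})^{T}K_0.
$$
The random codes $K$ and $K^\perp$ have dimension $N/2$ and \emph{the same distribution}. Each of them has one generator per edge, supported in the two blocks at the ends of that edge.

\begin{prop}\label{prop:inner}
For every $\eta\in(0,1/100]$ there is a block size $b$ such that, for every fixed $t<1/2$, a $t$-random set $A$ independent of $O$ satisfies
$$
|\supp K(A)|\leq2\eta N\quad\text{and}\quad|\supp K^\perp(A)|\leq2\eta N
$$
with probability tending to $1$ as $\nu\to\infty$.
\end{prop}

The point is that $b$ does not depend on $t$. We put $\xi=c_0\eta/4$ and take $b\geq\xi^{-2}$. Call a word \emph{light} if its weight is at most $\eta N$, and \emph{heavy} if its weight is at least $N/5$. In the next two lemmas, $A$ is $1/2$-random and independent of $O$.

\begin{lemma}\label{lemma:gap}
With probability tending to $1$, every word of $K(A)$ is light or heavy.
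\end{lemma}

\begin{proof}
By Hoeffding's inequality and a union bound, except with probability $2^\nu\exp(-2\xi^2N)\to0$, every vertex set $S$ has at most $b|S|/2+\xi N$ elements of $A$ in its blocks. Fix such an $A$. In particular $|A|\leq0.51N$.

Let $y$ be a word and let $S$ be the set of blocks on which it is non-zero. The word $O^{-1}y$ is uniform among the $(2^b-1)^{|S|}\geq2^{b|S|-\nu}$ words with the same set $S$. A word of $K_0$ with this set of non-zero blocks is supported on the $(b|S|-|\partial S|)/2$ edges inside $S$. Hence
\begin{equation}\label{eq:membership}
\Prob(y\in K)\leq2^{\nu-b|S|/2-|\partial S|/2}.
\end{equation}

We sum \eqref{eq:membership} over the words supported in $A$ that are neither light nor heavy. Such words have $|S|>\eta\nu$. If $|S|\leq(1-\eta)\nu$, then $|\partial S|/2\geq2\xi N$ by \eqref{eq:expansion}. There are at most $2^{b|S|/2+\xi N}$ words for each $S$, so these sets contribute at most $2^{2\nu-\xi N}$.

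If $|S|>(1-\eta)\nu$, then \eqref{eq:membership} is at most $2^{\nu-0.495N}$. The sum of $(2/3)^{|y|}$ over all words supported in $A$ is $(5/3)^{|A|}$. The number of those that are not heavy is thus at most $(3/2)^{N/5}(5/3)^{0.51N}\leq2^{0.493N}$, and they contribute at most $2^{\nu-0.002N}$. Both contributions tend to $0$ by the choice of $b$.
\end{proof}

Let $J$ be the largest dimension of a subspace of $K(A)$ all of whose non-zero words are heavy.

\begin{lemma}\label{lemma:heavy}
We have $\Esp J=O(\sqrt N)$.
\end{lemma}

\begin{proof}
We first use the duality of extrinsic information \cite{AKB04}. Fix a position $i$. Exactly one of the following holds:
\begin{itemize}
\item some word of $K(A\cup i)$ is non-zero at $i$;
\item some word of $K^\perp(\bar A\cup i)$ is non-zero at $i$.
\end{itemize}
Indeed, two such words would have inner product $1$. If the first word does not exist, then on $K$ the coordinate $i$ is a linear combination of the coordinates in $\bar A\setminus i$, which gives the second word.

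The pairs $(K,A)$ and $(K^\perp,\bar A)$ have the same distribution, so each alternative has probability $1/2$. The first one is independent of the event $i\in A$. Therefore $\Esp|\supp K(A)|=N/4$.

A plane whose three non-zero words are heavy has a support of size at least $\frac32\cdot\frac N5=0.3N$. Markov's inequality gives $\Prob(J\geq2)\leq5/6$.

Finally, $J$ is a function of $\nu$ independent variables, namely the matrices $O_v$ together with the parts of $A$ in each block. Changing the variable at $v$ does not affect the words of $K(A)$ that vanish on the block of $v$, so it changes $J$ by at most $b$. The Efron--Stein inequality gives $\operatorname{Var}J\leq\nu b^2$. Since $\Prob(J\leq1)\geq1/6$, we get $\Esp J\leq1+b\sqrt{6\nu}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
It is enough to treat $K$. Let $A'$ be $1/2$-random, and obtain $A$ by keeping each element of $A'$ with probability $2t$. With probability tending to $1$, the space $K(A')$ satisfies the conclusion of Lemma~\ref{lemma:gap} and has $J\leq N^{2/3}$. Fix such $O$ and $A'$.

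The sum of two light words is not heavy, so the light words of $K(A')$ form a subspace $K_1$. The average weight in a subspace is half the size of its support, hence $|\supp K_1|\leq2\eta N$. The non-zero words of a complement of $K_1$ in $K(A')$ are heavy, so $K_1$ has at most $2^J$ cosets in $K(A')$.

The words of a given non-zero coset agree outside $\supp K_1$, and they have weight at least $N/5-2\eta N\geq N/10$ there. The probability that $A$ covers a word of this coset is thus at most $(2t)^{N/10}$. Since $2^{J}(2t)^{N/10}\to0$, we have $K(A)\subset K_1$ with probability tending to $1$.
\end{proof}

\subsection{Attaching an outer code}

Call a set $L$ of positions \emph{scattered} if no two of its elements lie in the same block or in adjacent blocks. Suppose that $L$ indexes the qubits of an outer CSS code of length $\ell$, with row spaces $S_X^o,S_Z^o$, distance $d^o$, and row and column weights at most $w$. On the complement $\bar L$, define
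$$
S_X=\{y_{|\bar L}: y\in K,\ y_{|L}\in S_X^o\},\qquad
S_Z=\{y_{|\bar L}: y\in K^\perp,\ y_{|L}\in S_Z^o\}.
$$

\begin{lemma}\label{lemma:glue}
If $L$ is scattered, these spaces define a CSS code of length $N-\ell$ that encodes as many qubits as the outer code. It has matrices with row and column weights at most $m=2b(b+w+1)$. An erasure $\E\subset\bar L$ is correctable whenever $\E\cup L$ is contained in a set $A$ such that
$$
|L\cap\supp K(A)|<d^o\quad\text{and}\quad|L\cap\supp K^\perp(A)|<d^o.
$$
\end{lemma}

\begin{proof}
Let $g_e$ be the generator of $K$ associated with the edge $e$. It has weight at most $2b$, and its support meets $L$ at most once. For $i\in L$ in the block of $v$, the corresponding row of $O_v$ is non-zero. So some edge $e(i)$ at $v$ has a generator whose restriction to $L$ is the $i$-th unit vector. Let $\tau:\F_2^L\to K$ be the linear map sending this unit vector to $g_{e(i)}$.

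The space $\{y\in K: y_{|L}\in S_X^o\}$ is spanned by the words $g_e+\tau(g_{e|L})$ and by the words $\tau(s)$, where $s$ is a row of the outer $X$ matrix. These words have weight at most $\max(4b,2bw)$. A position lies in at most $b$ of the $g_e$, and each $g_e$ is used in at most $1+b+w$ of the spanning words. The same argument applies to $K^\perp$, which proves the weight bounds.

We have just seen that $K$ and $K^\perp$ both restrict onto $\F_2^L$. Hence neither has a non-zero word supported in $L$, and
$$
\dim S_X=N/2-\ell+\dim S_X^o,\qquad\dim S_Z=N/2-\ell+\dim S_Z^o.
$$
For $y\in K$ and $y'\in K^\perp$ we have $y_{|\bar L}\cdot y'_{|\bar L}=y_{|L}\cdot y'_{|L}$. So $S_X$ and $S_Z$ are orthogonal, and $k=\ell-\dim S_X^o-\dim S_Z^o$. The same identity shows that
$$
S_Z^\perp\supset\{y_{|\bar L}: y\in K,\ y_{|L}\in(S_Z^o)^\perp\},
$$
and equality holds because both spaces have dimension $N/2-\dim S_Z^o$.

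A vector of $S_Z^\perp\setminus S_X$ supported in $\E$ is therefore the restriction of a word $y\in K(A)$ such that $y_{|L}$ is problematic for the outer code. This requires $|L\cap\supp K(A)|\geq d^o$. The other type of problematic vector is treated in the same way.
\end{proof}

\subsection{Achievable rates}

\begin{proof}[Proof of Theorem~\ref{theo:ldpc}]
Choose $\rho\in(1/2,1)$ with $\rho^3>\theta$, and take outer codes of rate at least $\rho$, with constants $w$ and $\delta_0$. Set $\eta=\min(1/100,\delta_0/20)$. Let $b$ be given by Proposition~\ref{prop:inner} and $m$ by Lemma~\ref{lemma:glue}. Choose $p_0\in[1/4,1/2)$ such that
$$
2\rho(1-p_0)<1\quad\text{and}\quad4b(1-2p_0)<1-\rho.
$$
All these choices depend only on $\theta$.

Now fix $p\in[p_0,1/2)$. Put $\delta=\rho(1-2p)$ and $t=p+\delta(1-p)$, so that $1/4\leq t<1/2$. For each outer length $\ell$, choose an even $\nu$ such that $\ell\sim\rho\delta N$.

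Let $L'$ be a $\delta$-random set of positions. Call an element of $L'$ isolated if no other element lies in its block or in the three adjacent blocks. The number of isolated elements has mean at least $(1-4b\delta)\delta N$ and variance $O(N)$. As $1-4b\delta>\rho$, there are at least $\ell$ of them with probability tending to $1$. Let $L$ consist of the first $\ell$. This set is scattered.

Let $\E$ be a $p$-random set of positions, with $O$, $L'$ and $\E$ independent. Then $A=\E\cup L'$ is $t$-random. Given $O$ and $A$, the elements of $A$ belong to $L'$ independently with probability $\delta/t\leq4\delta$. By Proposition~\ref{prop:inner} and the law of large numbers, with probability tending to $1$ the set $L'$ meets each of $\supp K(A)$ and $\supp K^\perp(A)$ in at most $9\eta\delta N$ positions. For large $\ell$ this is less than $18\eta\ell<\delta_0\ell$, so $\E\setminus L$ is correctable by Lemma~\ref{lemma:glue}.

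By averaging, we can fix $O$ and $L'$ for each large $\ell$ so that the resulting family is reliable at $p$. Its rates are at least $\rho\ell/N$, which tends to $\rho^3(1-2p)$.
\end{proof}

\begin{coro}
As $m\to\infty$, the ratio $R_m(p)/(1-2p)$ tends to $1$ uniformly on $0<p<1/2$.
\end{coro}

\begin{proof}
Given $\theta<1$, Theorem~\ref{theo:ldpc} covers an interval $[p_0,1/2)$. For each fixed $p$ we have $R_m(p)\to1-2p$ by \cite[Corollary 3.6]{MSTW26} or \cite{PSZ26}. Since $R_m$ is non-increasing in $p$, applying this to the points of a fine finite subdivision covers $(0,p_0]$.
\end{proof}

\section{Achievable rates of surface codes}\label{sec:quadratic}

\begin{theo}\label{theo:quadratic}
Consider a family of CSS codes of rates at least $R$, weakly reliable at $p\in(0,1/2)$. If $\HH_X$ is graphic, then $R\leq17(1-2p)^2$. If $\HH_X$ and $\HH_Z$ are both graphic, in particular for surface codes, then
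$$
R\leq9(1-2p)^2.
$$
\end{theo}

{\bf Method:} The capacity bound came from $h_X'\leq n$. We show that $h_X'(t)/n$ is at most of order $t-p$. An edge contributing to $h_X'(t)$ looks locally like an edge between two distinct large clusters. Such edges are rare, by the argument of Aizenman, Kesten and Newman \cite{AKN87}, and the parameters $p$ and $t$ are hard to distinguish on fewer than $(t-p)^{-2}$ edges, as in \cite{CCFS86}.

\subsection{Exploring a cluster}

Let $G$ be the graph of $\HH_X$ and let $\lambda>0$. We \emph{mark} each vertex $x$ with probability $1-\exp(-\lambda\deg x)$, independently of everything else. A cluster is marked if it contains a marked vertex. Subgraphs of $G$ keep the marks of $G$.

Fix an order on the edges. The \emph{exploration} from a vertex $v$ starts with $v$ as its only reached vertex. As long as no reached vertex is marked, it examines the first unexamined edge touching a reached vertex, if there is one. When this edge is open, its endpoints become reached. Either the exploration finds a mark, or it reveals the whole cluster of $v$, which is then unmarked. Let $F_v$ be the set of examined edges.

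The following lemma adapts an argument of O'Donnell and Servedio \cite{OS07}.

\begin{lemma}\label{lemma:explore}
In any subgraph of $G$, let $M(t)$ be the probability that the cluster of $v$ is marked. Then for $0<t<1$,
$$
\Esp_t|F_v|\leq\frac{M}{\lambda}\qquad\text{and}\qquad M'\leq\frac{M\sqrt{1-M}}{\sqrt{\lambda t(1-t)}}.
$$
\end{lemma}

\begin{proof}
Every examined edge touches a reached unmarked vertex. The event that $x$ is reached is independent of the mark of $x$, and at most one marked vertex is reached. Using $z\exp(-z)\leq1-\exp(-z)$, we get
$$
\Esp_t|F_v|\leq\sum_x\Prob_t(x\text{ reached})\deg x\,\exp(-\lambda\deg x)
\leq\frac1\lambda\sum_x\Prob_t(x\text{ reached and marked})=\frac M\lambda.
$$
Let $Y=\sum_{g\in F_v}(\mathbf 1_{g\text{ open}}-t)$. This stopped martingale has mean $0$ and variance $t(1-t)\Esp_t|F_v|$. Differentiating the probability of each possible run shows that $t(1-t)M'$ is the covariance of $Y$ with the indicator that a mark is found. The Cauchy--Schwarz inequality concludes the proof.
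\end{proof}

From now on, $0<s<t<1$, and $\sigma>0$ is such that $z(1-z)\geq\sigma^2$ for $z\in[s,t]$. The lemma gives
\begin{equation}\label{eq:growth}
M(t)\leq\Gamma M(s),\qquad\text{where }\Gamma=\exp\Big(\frac{t-s}{\sigma\sqrt\lambda}\Big).
\end{equation}

Let $T_e$ be the event that, in $G\setminus e$, the endpoints of $e$ lie in two distinct marked clusters. The next lemma is a version for finite graphs of the two-ghost inequality of Hutchcroft \cite{Hu18}.

\begin{lemma}\label{lemma:twoghost}
We have $\displaystyle\sum_e\Prob_s(T_e)\leq\frac{8n\sqrt\lambda}{3\sqrt3\,\sigma}$.
\end{lemma}

\begin{proof}
Write $M_{v,\mu}$ for the function $M$ in $G$ when the marking parameter is $\mu$. A cluster whose degrees sum to $z$ is marked with probability $z\int_0^\lambda\exp(-\mu z)\,d\mu$. The expected number of marked clusters is therefore
$$
\sum_v\deg v\int_0^\lambda\big(1-M_{v,\mu}(s)\big)\,d\mu.
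$$
Opening $e$ lowers the number of marked clusters by $\mathbf 1_{T_e}$. By \eqref{eq:russo},
$$
\sum_e\Prob_s(T_e)=\sum_v\deg v\int_0^\lambda M'_{v,\mu}(s)\,d\mu.
$$
Apply Lemma~\ref{lemma:explore}, with $M\sqrt{1-M}\leq2/(3\sqrt3)$ and $\sum_v\deg v=2n$.
\end{proof}

\subsection{Bound on the growth of the erased homology}

\begin{prop}\label{prop:derivative}
If $\HH_X$ is graphic, then for all $\lambda,a>0$,
$$
h_X'(t)\leq\frac{8n\sqrt\lambda}{3\sqrt3\,\sigma}\,\Gamma^2+\Big(\frac ts\Big)^{a}h_X'(s)+\frac{2n}{\lambda a}.
$$
\end{prop}

\begin{proof}
Fix an edge $e$ with endpoints $u,v$. In this proof, clusters and explorations are taken in $G\setminus e$. Let $D_e$ be the event that no word of $S_Z(A\cup e)$ is non-zero at $e$. This event is decreasing in $A$. Let $P_e$ be the event that $D_e$ holds and that $u,v$ are in the same cluster. Adding $e$ increases $h_X$ exactly on $P_e$, so $h_X'(t)=\sum_e\Prob_t(P_e)$.

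Let $B_e$ be the event that $u,v$ are in the same cluster or that both their clusters are marked. Then
$$
P_e\subset B_e\cap D_e\subset P_e\cup T_e.
$$
The explorations from $u$ and $v$ determine $B_e$, since an exploration that finds no mark reveals its whole cluster.

For a set $F$ of edges, let $\Lambda(F)$ be the product of a factor $t/s$ for each open edge of $F$ and a factor $(1-t)/(1-s)<1$ for each closed edge. Set $F=F_u\cup F_v$. A joint run of the two explorations is $\Lambda(F)$ times as likely under $\Prob_t$ as under $\Prob_s$. Given the run, the decreasing event $D_e$ is at least as likely under $\Prob_s$ as under $\Prob_t$. Hence
\begin{equation}\label{eq:change}
\Prob_t(P_e)\leq\Prob_t(B_e\cap D_e)\leq\Esp_s[\Lambda(F)\mathbf 1_{P_e}]+\Esp_s[\Lambda(F)\mathbf 1_{T_e}].
\end{equation}

In the first term we separate the cases $|F|\leq a$ and $|F|>a$. By Lemma~\ref{lemma:explore} and Markov's inequality,
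$$
\Esp_s[\Lambda(F)\mathbf 1_{P_e}]\leq(t/s)^a\,\Prob_s(P_e)+\Prob_t(|F|>a)\leq(t/s)^a\,\Prob_s(P_e)+\frac2{\lambda a}.
$$

For the second term, condition on the vertex set $W$ of the cluster of $u$, on its marks, and on the states of the edges touching it. This determines $F_u$ and $\Lambda(F_u)$, and leaves the distribution on $G-W$ unchanged. We may assume that $W$ is marked and that $v\notin W$. Then $T_e$ is the event that the cluster of $v$ in $G-W$ is marked.

Let $F_v'$ be the set of edges examined by the exploration from $v$ in $G-W$. The set $F$ is the disjoint union of $F_u$, of $F_v'$, and of some closed edges touching $W$. Thus $\Lambda(F)\leq\Lambda(F_u)\Lambda(F_v')$. The conditional expectation of $\Lambda(F_v')\mathbf 1_{T_e}$ is the value $M(t)$ for $v$ in $G-W$, while that of $\mathbf 1_{T_e}$ is $M(s)$. By \eqref{eq:growth},
$$
\Esp_s[\Lambda(F)\mathbf 1_{T_e}]\leq\Gamma\,\Esp_s[\Lambda(F_u)\mathbf 1_{T_e}].
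$$
Conditioning now on the cluster of $v$, the same argument gives $\Esp_s[\Lambda(F_u)\mathbf 1_{T_e}]\leq\Gamma\,\Prob_s(T_e)$. It remains to sum \eqref{eq:change} over $e$ and to apply Lemma~\ref{lemma:twoghost}.
\end{proof}

\subsection{Achievable rates}

\begin{proof}[Proof of Theorem~\ref{theo:quadratic}]
Fix $t\in(p,1-p]$ and $\zeta\in(0,p)$. For each code, the mean value theorem gives $s\in[p-\zeta,p]$ with $h_X'(s)\leq h_X(p)/\zeta=o(n)$. Take
$$
\sigma^2=(p-\zeta)(1-p+\zeta),\qquad\sqrt\lambda=2(t-p+\zeta)/\sigma,
$$
so that $\Gamma^2\leq\exp(1)$. In Proposition~\ref{prop:derivative} let $n\to\infty$, then $a\to\infty$, then $\zeta\to0$. We obtain
$$
\limsup\frac{h_X'(t)}n\leq c_1\,\frac{t-p}{p(1-p)},\qquad c_1=\frac{16\exp(1)}{3\sqrt3}<8.4.
$$
Put $\e=1-2p$, so that $4p(1-p)=1-\e^2$. Since $0\leq h_X'\leq n$, Fatou's lemma allows us to integrate from $p$ to $t$:
\begin{equation}\label{eq:integrated}
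\limsup\frac{h_X(t)}n\leq\frac{2c_1(t-p)^2}{1-\e^2}.
\end{equation}

By \eqref{eq:duality} we have $k=h_X(1-p)+o(n)$, so $R\leq2c_1\e^2/(1-\e^2)$. This is at most $17\e^2$ when $\e\leq1/17$. For larger $\e$ we use $R\leq\e$.

If $\HH_Z$ is also graphic, then \eqref{eq:integrated} holds for $h_Z$ as well. From $k=h_X(1/2)+h_Z(1/2)$ we get $R\leq c_1\e^2/(1-\e^2)$, which is at most $9\e^2$ when $\e\leq1/9$. For larger $\e$ we again use $R\leq\e$.
\end{proof}

\section{Erasure threshold of surface codes}\label{sec:threshold}

\subsection{A bound for all erasure probabilities}

Theorem~\ref{theo:quadratic} improves on the capacity only near $1/2$. The next bound does so for every $p$.

\begin{theo}\label{theo:twice}
Consider a family of CSS codes of rates at least $R>0$, weakly reliable at $p\in(0,1/2)$. If $\HH_X$ is graphic, then $(1-2p)\rank\HH_X\geq2pk-o(n)$. If both matrices are graphic, then
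$$
R\leq\frac{1-2p}{1+2p}.
$$
\end{theo}

\begin{proof}
We extract a classical cycle code from the quantum code. Let $A'$ be $(1-p)$-random, and obtain $A$ by keeping each element of $A'$ with probability $q=p/(1-p)$. By \eqref{eq:duality}, the non-negative variables $k-h_X(A')$ and $h_X(A)$ have expectation $o(n)$. So we can fix $A'$ such that $h_X(A')=k-o(n)$ and $\Esp[h_X(A)\mid A']=o(n)$.

Choose $B\subset A'$ such that $\F_2^{A'}=\F_2^B\oplus S_Z(A')$. Since $S_Z\subset C_X$, we have $C_X(A')=C_X(B)\oplus S_Z(A')$. The subgraph with edge set $B$ thus has a cycle space of dimension $k-o(n)$. If $r$ is the rank of its incidence matrix, then $|B|=r+k-o(n)$.

The space $C_X(A\cap B)$ meets $S_Z$ only in $0$, so its dimension is at most $h_X(A)$. Lemma~\ref{lemma:cycle} of the appendix therefore applies to this subgraph, and gives
$$
r\geq\frac{2q}{1+q}|B|-o(n)=2p(r+k)-o(n).
$$
As $r\leq\rank\HH_X$, the first claim follows. Adding the same inequality for $\HH_Z$ gives $(1-2p)(n-k)\geq4pk-o(n)$, which is the second claim.
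\end{proof}

In particular, surface codes of rate at least $1-4/m$, with $m\geq5$, have erasure threshold at most $1/(m-2)$. The table compares this with the bound of \cite{DZ12}, which requires both graphs to be $m$-regular and of girth $m$.
$$
\begin{array}{|c|c|c|c|}
\hline
m&\text{capacity bound}&\text{bound of \cite{DZ12}}&\text{Theorem \ref{theo:twice}}\\
\hline
5&0.40&0.381&1/3\\
8&0.25&0.215&1/6\\
\hline
\end{array}
$$
For one particular tiling, enumerating clusters can do better. This is how \cite{DZ14} bounds by $0.30$ the critical probability of the $5$-regular tiling of the hyperbolic plane by pentagons.

\subsection{Comparison with constructions}

For each $m\geq5$, \v{S}ir\'a\v{n} \cite{Si01} constructed arbitrarily large $m$-regular tilings of closed surfaces by $m$-gons whose codes have rate at least $1-4/m$ and minimum distance $d=\Omega(\log n)$; see \cite{DZ12} and \cite[Theorem 2.1]{DZ14}. By counting paths, a given edge lies on an erased problematic simple cycle with probability at most $((m-1)p)^{d-2}$, and likewise in the dual graph. The number of such edges bounds $h_X(A)$ from above.

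These codes are therefore reliable at some positive $p$, and weakly reliable at every $p<1/(m-1)$. For $p<1/4$, taking $m=\lceil1/p\rceil$ gives a weakly reliable family of rates at least $1-4p$. So, for weak reliability, Theorem~\ref{theo:twice} is sharp up to $O(p^2)$ as $p\to0$.

Near $1/2$ we use the iterated networks of Moore and Shannon \cite{MS56}.

\begin{prop}\label{prop:bridge}
There is $c>0$ such that, for every $p\in(0,1/2)$, some family of surface codes of rates at least $c(1-2p)^{3.32}$ is reliable at $p$.
\end{prop}

\begin{proof}
Start from the above family with $m=5$, which is reliable at some $p_1\in(0,1/2)$. Replace each edge $uv$ by a Wheatstone bridge, that is, by five edges $ux,uy,xy,xv,yv$ bounding two new triangular faces. The surface is unchanged, so the rate is divided by $5$. The bridge is self-dual, so the dual tiling undergoes the same substitution.

A bridge contains an erased path from $u$ to $v$ with probability $f(p)=2p^2+2p^3-5p^4+2p^5$, independently of the other bridges. An erased problematic cycle of the new tiling is homologous to a cycle of the old tiling all of whose bridges are crossed. The new family is thus reliable at $p$ if the old one is reliable at $f(p)$.

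We have
$$
\tfrac12-f\big(\tfrac12-z\big)=z\big(\tfrac{13}8-3z^2+2z^4\big).
$$
The last factor exceeds $1$ on $[0,1/2)$. It exceeds $5^{1/3.32}$ near $0$, because $\log5/\log(13/8)<3.32$. Hence $3.32\log_5(1/(1-2p))+O(1)$ iterations of $f$ bring $p$ below $p_1$, and we substitute that many times.
\end{proof}

\section{Concluding Remarks}

\begin{itemize}
\item For every large $m$, Theorem~\ref{theo:ldpc} and \eqref{eq:DZ} show that $R_m(p)$ has exactly the order $1-2p$ at $p=1/2$. Our weights are very large, whereas \eqref{eq:DZ} only requires $m\geq1+\log_2(1/(1-\theta))$. We do not know the smallest weights that allow a rate of linear order. By Theorem~\ref{theo:quadratic}, both matrices of a CSS code must then have columns of weight at least $3$.

\item For surface codes, we have only placed the exponent between $2$ and $3.32$. Subdividing a hyperbolic tiling into pieces of the square lattice suggests that $8/3$, twice the correlation length exponent of planar percolation, is attainable. We have not proved this.

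\item We do not know whether the constant $9$ can be replaced by $1$. The inequality $R\leq(1-2p)^2$ would imply both of our bounds on the rate of surface codes.
\end{itemize}

\appendix

\section{The erasure threshold of cycle codes}

For regular graphs, the following lemma is the familiar comparison with percolation on a tree; see \cite{DeZ97} for the binary symmetric channel. We need it without any assumption on degrees or girth.

\begin{lemma}\label{lemma:cycle}
Let $0<q<1$. Consider graphs with $n\to\infty$ edges and incidence matrices of rank $r$. If the cycle space of a $q$-random subgraph has expected dimension $o(n)$, then $r\geq\frac{2q}{1+q}n-o(n)$.
\end{lemma}

\begin{proof}
Identifying one vertex from each component does not change the cycle space, so we may assume that the graph is connected, with $r+1$ vertices. Let $\gamma(t)$ be the expected dimension of the cycle space of a $t$-random subgraph, and let $\kappa(t)$ be its expected number of clusters. Then $\kappa(t)=r+1-tn+\gamma(t)$.

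By \eqref{eq:russo}, $\gamma'(t)$ is the expected number of edges whose endpoints are connected by other open edges. So $\gamma$ is non-decreasing and convex. Fix $\zeta\in(0,q/2)$. We have $\gamma'(q-\zeta)\leq\gamma(q)/\zeta$, and there is $t\in[q-2\zeta,q-\zeta]$ with $\gamma''(t)\leq\gamma(q)/\zeta^2$. At this point $\gamma$, $\gamma'$ and $\gamma''$ are all $o(n)$.

For a connected subgraph $U$, let $\alpha_U$ be its number of edges and let $\beta_U$ be the number of other edges touching it. It is a cluster with probability $P_U=t^{\alpha_U}(1-t)^{\beta_U}$, and $\kappa=\sum_UP_U$. With $z_U=\alpha_U/t-\beta_U/(1-t)$, we have
$$
\kappa'=\sum_UP_Uz_U,\qquad
\kappa''=\sum_UP_U\Big(z_U^2-\frac{\alpha_U}{t^2}-\frac{\beta_U}{(1-t)^2}\Big).
$$
An open edge lies in one cluster and a closed edge touches at most two, so $\sum_UP_U\alpha_U=tn$ and $\sum_UP_U\beta_U\leq2(1-t)n$. The Cauchy--Schwarz inequality gives
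$$
(\kappa')^2\leq\kappa\sum_UP_Uz_U^2\leq\kappa\Big(\kappa''+\frac{1+t}{t(1-t)}\,n\Big).
$$
Since $\kappa'=-n+o(n)$ and $\kappa''=o(n)$, we get $r-tn\geq\frac{t(1-t)}{1+t}n-o(n)$, that is, $r\geq\frac{2t}{1+t}n-o(n)$. Let $\zeta$ tend to $0$.
\end{proof}

\end{document}
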